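\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\title{\textbf{Optimal liquidation under square root execution risk and the exact range of the closed form solution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor has to sell a position before a deadline. The quantity sold differs from the scheduled one by a noise whose variance is proportional to the scheduled selling rate. The rate must therefore be nonnegative, a constraint that the linear quadratic solution of Fatone and Mariani (2020) does not enforce. We solve the constrained problem for any $C^1$ time profile of the noise that is positive before the deadline, any power law temporary impact with exponent in $(0,1]$, any nonnegative quadratic inventory cost, and any terminal penalty larger than half the permanent impact, including the requirement of complete liquidation. The optimal strategy exists, is unique, and is the strong solution of a feedback equation. The investor waits below a continuous boundary and sells above it. In the model of Fatone and Mariani we give a necessary and sufficient condition for the positive part of their formula to be optimal. When the condition fails, their formula defines no admissible strategy, whatever the initial position.

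\medskip
\noindent\textbf{Keywords:} liquidation problem, execution risk, degenerate Hamilton Jacobi Bellman equation, free boundary, pathwise uniqueness\\
\textbf{AMS Subject Classifications:} 93E20, 60H10, 49L20, 35K65\\
\textbf{JEL Codes:} C61, G11
\end{abstract}

\section{Introduction}

In a liquidation problem an investor chooses how fast to sell a block of shares before a deadline, knowing that faster sales obtain worse prices. The standard formulation is due to Almgren and Chriss (2000), and Almgren (2003) extends it to power law impact. Schied (2013) and Ankirchner et al.\ (2014) treat complete liquidation with random coefficients as the limit of problems with a finite terminal penalty. Dolinsky (2025) studies an infinite horizon model in which purchases are forbidden. In all these works the investor controls the position exactly.

Execution risk means that the realized position deviates from the schedule. Cheng et al.\ (2017) describe it by a diffusion term that is either constant or linear in the trading rate. Bulthuis et al.\ (2017) add limit orders, and Cheng et al.\ (2019) add a dynamic risk adjustment. Fatone and Mariani (2020) take the diffusion coefficient $\phi_0\sqrt{(T-t)v}$, where $v$ is the scheduled selling rate and $T-t$ is the time left. Their Proposition 3.2 gives a rate that is affine in the position, and presents it as optimal without restrictions on the parameters. The journal version is Mariani and Fatone (2022); our comparisons and formula numbers refer to the 2020 version.

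The square root is defined only for $v\ge0$, whereas an affine feedback takes both signs. With this constraint the problem is not linear quadratic. Its Hamilton Jacobi Bellman equation is fully nonlinear, and it degenerates on the unknown set where the investor does not trade. A similar equation occurs in martingale transport, where Huesmann and Trevisan (2019) obtain optimizers in a weak formulation and relate them to the porous medium equation. Bai and Miao (2026) construct classical solutions for an exit time problem with degenerate diffusion control by a dual transformation. We know of no earlier solution of the constrained liquidation problem with square root noise.

In this paper we solve that problem in a larger model. The factor $T-t$ is replaced by any $C^1$ function that is positive before $T$, the temporary impact is $\kappa v^\beta$ with $0<\beta\le1$, and a quadratic inventory cost is allowed. As in Fatone and Mariani (2020), the terminal penalty exceeds half the permanent impact. Proposition \ref{main} shows that the value function is $C^1$, that the optimal strategy exists in the strong sense and is unique, and that a continuous curve separates waiting from selling. Proposition \ref{fuel} proves the same under complete liquidation. In particular, complete liquidation has finite cost even if the noise does not fade at the deadline. Proposition \ref{sharp} returns to the original model and determines exactly when the affine formula is correct.

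The proofs rest on two observations. First, the value function is convex in the position and its derivative is concave, which makes the optimal rate monotone. (Carroll and Kimball, 1996, propagate a third order property through a Bellman equation in consumption theory.) Second, using the optimal control from a slightly shifted position loses only a second order amount. This bounds the difference quotients of the feedback along optimal paths. The bound takes the place of the $1/2$-H\"older condition on the diffusion coefficient in the uniqueness argument of Yamada and Watanabe (1971).

Section 2 describes the model and Section 3 solves it. Section 4 examines two examples, and Section 5 concludes.

\section{The model}

Fix a deadline $T>0$ and an initial position $Y>0$. A filtered probability space satisfying the usual conditions carries Wiener processes $W,Z,\widetilde W$. The first two have correlation $\rho\in[-1,1]$, and the third is independent of them. Given the scheduled selling rate $v$, the position $y$ satisfies
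\begin{equation}\label{state}
dy(t)=-v(t)\,dt+\phi(t,v(t))\,dW(t),\qquad y(0)=Y.
\end{equation}
The market price $S^0$ and the execution price $S$ are
\[
S^0(t)=S^0_0+\mu t+\gamma(y(t)-Y)+\psi\widetilde W(t),\qquad
S(t)=S^0(t)+\kappa\bigl(H(t)-v(t)^\beta\bigr),
\]
where $H(t)=\int_0^t\chi(s,v(s))\,dZ(s)$, $\mu\in\R$, $\kappa,\gamma,\psi>0$ and $0<\beta\le1$. The functions $\phi$ and $\chi$ measure the effect of execution risk on the position and on the price.

The set $\mathcal A_t$ of admissible controls on $[t,T]$ consists of the progressively measurable processes $v\ge0$ with $\E\int_t^Tv^{1+\beta}ds<\infty$. Given $\eta\ge0$ and $\lambda\in(\gamma/2,+\infty]$, the investor maximizes
\begin{equation}\label{revenue}
R(v)=\E\Bigl[-\int_0^T(S-S^0_0)\,dy+\bigl(S^0(T)+\kappa H(T)-S^0_0\bigr)y(T)-\lambda y(T)^2-\eta\int_0^Ty^2dt\Bigr].
\end{equation}
We set $\infty\cdot0=0$, so that $\lambda=+\infty$ imposes $y(T)=0$ a.s. The terminal value in \eqref{revenue} retains the term $\kappa H(T)y(T)$ contained in formula (2.6) of Fatone and Mariani (2020). This is the convention that leads to their functional (3.3), which is the one they maximize.

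\section{The solution}

From now on
\begin{equation}\label{noise}
\phi(t,v)=\phi_0\sqrt{k(t)v},\qquad \chi(t,v)=\chi_0\sqrt{k(t)v},
\end{equation}
where $\phi_0>0$, $\chi_0\ge0$, $k\in C^1([0,T])$ and $k>0$ on $[0,T)$. The model of Fatone and Mariani (2020) is the case $k(t)=T-t$, $\beta=1$, $\eta=0$. Put
\[
B=\frac\gamma2\phi_0^2+\kappa\rho\chi_0\phi_0,\qquad q(t)=\phi_0^2k(t),\qquad m(t)=\mu(T-t)-Bk(t),\qquad \Lambda=\lambda-\frac\gamma2,
\]
and let $\bar q=\max q$, $\bar m=\max|m|$. For the position started from $y$ at time $t$, define
\[
J(t,y;v)=\E\Bigl[\int_t^Tf(s,y(s),v(s))\,ds+\Lambda y(T)^2\Bigr],\qquad f(s,y,v)=\kappa v^{1+\beta}+m(s)v+\eta y^2 .
\]
The first step is the reduction made in Proposition 3.1 of Fatone and Mariani (2020).

\begin{proposition}\label{reduction}
If $v\in\mathcal A_0$ and $\E\int_0^Tv^3dt<\infty$, then $R(v)=\mu YT-\frac\gamma2Y^2-J(0,Y;v)$.
\end{proposition}

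\begin{proof}
Let $P=S^0+\kappa H-S_0^0$. By integration by parts, the first two terms in \eqref{revenue} add up to $\int_0^Ty\,dP+\langle P,y\rangle(T)+\kappa\int_0^Tv^\beta dy$. Up to integrals with respect to the Wiener processes, this is
\[
\frac\gamma2\bigl(y(T)^2-Y^2\bigr)+\int_0^T\bigl(\mu y+Bkv-\kappa v^{1+\beta}\bigr)dt .
\]
Those integrals have zero mean by the Burkholder--Davis--Gundy inequality, because $\E\sup y^2$ and $\E\int_0^Tv^3dt$ are finite. Finally, $\E\int_0^Ty\,dt=YT-\E\int_0^T(T-t)v\,dt$.
\end{proof}

We take this identity as the definition of $R$ on the rest of $\mathcal A_0$, and we study the value function
\[
U(t,y)=\inf_{v\in\mathcal A_t}J(t,y;v).
\]
Let $G(p)=\sup_{v\ge0}(pv-\kappa v^{1+\beta})$. The maximizer is $G'(p)=\bigl(p^+/((1+\beta)\kappa)\bigr)^{1/\beta}$, and $G=\beta\kappa(G')^{1+\beta}$. Since $\beta\le1$, the function $G'$ is convex. The Hamilton Jacobi Bellman equation is
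\begin{equation}\label{HJB}
U_t+\eta y^2=G(p),\qquad p=U_y-\frac{q(t)}2U_{yy}-m(t).
\end{equation}

For an open interval $I$, let $\mathcal C(I)$ be the class of convex $C^1$ functions $F$ on $I$ whose derivative is concave. We write $F''$ for the mean of the two one-sided derivatives of $F'$. It is nonnegative and nonincreasing. The standard bounds and convergence theorems for convex functions (Rockafellar, 1970, Sections 10 and 24), applied first to $F$ and then to $-F'$, give two facts.
\begin{itemize}
\item[(C1)] On a compact interval, $F'$ and $F''$ are bounded in terms of the supremum of $|F|$ on a neighbourhood of that interval.
\item[(C2)] If $F_n\in\mathcal C(I)$ converge pointwise to a finite function $F$, then $F\in\mathcal C(I)$, $F_n'\to F'$ locally uniformly, and $F_n''\to F''$ at the continuity points of $F''$.
\end{itemize}
Both facts also hold, with difference quotients in place of derivatives, for functions on grids of vanishing mesh whose second differences are nonnegative and nonincreasing. To see this, interpolate the function and its first differences linearly.

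A \emph{regular solution on $I$} is a function $U\in C^1([0,T)\times I)$ such that $U(t,\cdot)\in\mathcal C(I)$ for all $t<T$ and \eqref{HJB} holds at every point. Its feedback is
\begin{equation}\label{feedback}
v^*(t,y)=G'(p(t,y))=\Bigl(\frac{U_t(t,y)+\eta y^2}{\beta\kappa}\Bigr)^{1/(1+\beta)} .
\end{equation}
The first expression shows that $v^*$ is nondecreasing in $y$, and the second shows that it is continuous. The closed loop equation is
\begin{equation}\label{loop}
dy^*(s)=-v^*(s,y^*(s))\,ds+\sqrt{q(s)v^*(s,y^*(s))}\,dW(s),\qquad y^*(t)=y .
\end{equation}

\begin{proposition}\label{main}
Assume \eqref{noise}, $0<\beta\le1$, $\eta\ge0$ and $\gamma/2<\lambda<+\infty$.
\begin{enumerate}
\item[(i)] The value function is the only regular solution on $\R$ that is continuous on $[0,T]\times\R$ and satisfies $U(T,y)=\Lambda y^2$ and $|U(t,y)|\le C(1+y^2)$ for some $C$.
\item[(ii)] On $[0,T)\times\R$ the feedback $v^*$ is locally H\"older continuous in $y$ with exponent $1/(1+\beta)$. There is a continuous function $b$ on $[0,T)$ such that $v^*(t,y)=0$ for $y\le b(t)$, while $v^*(t,\cdot)$ is positive and strictly increasing for $y>b(t)$.
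\item[(iii)] For every initial condition, \eqref{loop} has a pathwise unique strong solution on $[t,T]$. The process $v^*(s,y^*(s))$ is the only optimal control, up to $ds\otimes d\mathbb P$ null sets.
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--3 construct a regular solution. Steps 4 and 5 apply to any regular solution on any interval. Steps 6 and 7 complete the proof.

\step{Step 1. A difference equation that preserves the shape.}
In Steps 1 and 2 we regard all functions as functions of $\tau=T-t$, and a dot denotes $d/d\tau$. Fix an integer $n\ge1$ and put
\[
h=1/n,\qquad y_j=jh,\qquad g_j=y_j^2-((y_j-n)^+)^2,\qquad a(\tau)=\Lambda+\eta\tau .
\]
For a sequence $(F_j)_{j\in\mathbb Z}$ let
\[
D_1F_j=\frac{F_j-F_{j-1}}h,\qquad D_2F_j=\frac{F_{j+1}-2F_j+F_{j-1}}{h^2},\qquad L=\frac q2D_2-D_1 .
\]
Note that $LF_j\le0$ at a local maximum of $F$, and that $D_2g_j$ is nonincreasing. We look for $F=ag+u$, with $u(\tau)\in\ell^\infty(\mathbb Z)$, such that
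\begin{equation}\label{grid}
\dot u_j=-G(p_j),\qquad u_j(0)=0,\qquad p_j=-LF_j-m .
\end{equation}
Write $c_j=D_2F_j$ and $e_j=c_j-c_{j+1}$. We claim that \eqref{grid} has a solution on $[0,T]$ with $e_j\ge0$ for all $j$.

Suppose that at some time $u$ is bounded and all $e_j\ge0$. If the first or second differences of a bounded sequence converge, their limit is zero. Hence $c_j$ decreases from $2a$ to $0$, and $D_1F_j$ increases to $2an$. Therefore
\[
p_j\le2an+\bar m,\qquad d:=p_{j+1}-p_j=hc_j+\tfrac q2e_j\in[0,(2h+q)a].
\]
The neighbouring increments satisfy
\[
p_{j+2}-p_{j+1}\ge hc_{j+1}=d-(h+\tfrac q2)e_j,\qquad p_j-p_{j-1}\ge hc_j=d-\tfrac q2e_j .
\]
The function $G$ is nondecreasing and is Lipschitz on every half line bounded above. So there is a constant $N$, depending only on $n$ and the data, such that
\begin{align*}
&G(p_{j+2})-3G(p_{j+1})+3G(p_j)-G(p_{j-1})\\
&\qquad\ge\bigl[G(p_j+2d)-3G(p_j+d)+3G(p_j)-G(p_j-d)\bigr]-Ne_j\ \ge\ -Ne_j .
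\end{align*}
The bracket is nonnegative because $G'$ is convex. An Euler step of length $\eps$ replaces $F$ by $F+\eps(\eta g-G(p))$. It therefore replaces $e_j$ by a number that is at least $(1-\eps N/h^2)e_j$.

For small $\eps$ the Euler polygons thus keep $e_j\ge0$, and they satisfy $|u_j|\le TG(2a(T)n+\bar m)$. For $u$ in a bounded set, the right side of \eqref{grid} is a Lipschitz function of $(\tau,u)$ with values in $\ell^\infty$. Indeed it vanishes for all $j$ below a fixed index, and $D_1g_j$, $D_2g_j$ are bounded for the other $j$. The polygons therefore converge to a solution, which proves the claim.

The sequence $w_j=G(p_j)$ is nondecreasing in $j$, so $D_1u_j\le0$. We obtain bounds that do not depend on $n$:
\begin{equation}\label{apriori}
0\le c_j\le2a,\qquad p_j\le2ay_j^++\bar m,\qquad 0\le w_j\le G(2ay_j^++\bar m).
\end{equation}

\step{Step 2. A local Lipschitz bound for $w$.}
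We double the space variable, a device due to Kruzhkov (1967). By \eqref{grid},
\[
\dot w_j=G'(p_j)(Lw_j+\zeta_j),\qquad \zeta_j=-\eta Lg_j-\tfrac12\dot qc_j-\dot m .
\]
Fix $\tau_0\in(0,T)$, a grid point $x$, and $r>0$ with $4r\le q$ on $[\tau_0,T]$. Assume $h\le r/2$. Let $M\ge1$ be an upper bound for $w_j$, $p_j$ and $|\zeta_j|$ when $\tau\ge\tau_0$ and $|y_j-x|\le2r$. Put
\[
\omega(\xi)=\xi-\frac{\xi^2}{2r},\qquad K=\frac{4M}{r^2},\qquad A(\tau)=M+\frac{4M}r+K(\bar q+2r)+\frac{2M}{\tau-\tau_0}.
\]
For $\tau\in(\tau_0,T]$, $|y_i-x|\le r$ and $0\le y_j-y_i\le r$, consider
\[
\Phi=w_j-w_i-A(\tau)\,\omega(y_j-y_i)-K(y_i-x)^2 .
\]
We have $\Phi\le0$ for $\tau$ near $\tau_0$. Suppose that $\Phi$ has a positive maximum at $(\tau,i,j)$. There $\dot\Phi\ge0$, $|y_i-x|<r/2$ and $0<y_j-y_i<r/2$. In particular the four neighbouring pairs of indices belong to the domain of $\Phi$.

Applying $L$ to $\omega(y_j-y_i)$ gives at most $-q/(2r)\le-2$ in the index $j$, and at most $1-q/(2r)\le-1$ in the index $i$. Also $L(y_i-x)^2\le\bar q+2r$. Maximality in each index therefore gives
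\[
Lw_j\le-2A,\qquad Lw_i\ge A-K(\bar q+2r)\ge M .
\]
Hence $\dot w_i\ge0$ and $\dot w_j\le-AG'(p_j)$. Since $G(p)\le pG'(p)$ and $\Phi>0$, we have $G'(p_j)\ge w_j/M>A\omega/M$. Moreover $-\dot A\le A^2/(2M)$. It follows that $\dot\Phi\le-A^2\omega/(2M)<0$, a contradiction. Thus $\Phi\le0$. Taking $y_i=x$ and $j=i+1$, we get
\begin{equation}\label{lip}
0\le w_{i+1}-w_i\le A(\tau)h .
\end{equation}

\step{Step 3. The limit $n\to\infty$.}
By \eqref{apriori} and (C1), the functions $F=F^n$ are locally bounded and locally Lipschitz in both variables, uniformly in $n$. A subsequence converges locally uniformly on $[0,T]\times\R$ to a function $\hat U$. We have $\hat U(t,\cdot)\in\mathcal C(\R)$ and $\hat U_{yy}\le2(\Lambda+\eta T)$, so $\hat U$ has quadratic growth. Define $p$ from $\hat U$ as in \eqref{HJB}.

Fix $t<T$. By (C2), the grid functions $p_j$ converge to $p(t,\cdot)$ on a dense set. By \eqref{lip}, the $w_j$ then converge everywhere to a locally Lipschitz function $w(t,\cdot)$. The identity $w=G(p)$ holds on a dense set, and hence everywhere because $p(t,\cdot)$ is monotone.

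If $t_l\to t$, then (C2) gives $p(t_l,\cdot)\to p(t,\cdot)$ on a dense set. Together with \eqref{lip}, this shows that $w$ is jointly continuous. So is $\hat U_y$, again by (C2). Passing to the limit in \eqref{grid}, we find
\[
\hat U(t,y)=(\Lambda+\eta(T-t))y^2-\int_t^Tw(s,y)\,ds .
\]
Thus $\hat U$ is a regular solution with the properties listed in (i). Its feedback has the H\"older continuity stated in (ii).

We record one consequence for later use. By (C1), for large $n$ the constant $M$ of Step 2 can be bounded in terms of the supremum of $|\hat U(t,y)|$ over $t\le T-\tau_0$ and $|y-x|\le3r$. The local Lipschitz constant of $w$ depends on $\Lambda$ only through this supremum.

\step{Step 4. It\^o's formula.}
Let $\hat U$ be any regular solution on an interval $I$, with feedback $v^*$. Put
\[
\Delta(t,y,v)=\kappa v^{1+\beta}-p(t,y)v+G(p(t,y)).
\]
As a function of $v\ge0$, it attains its minimum $0$ at $v^*=v^*(t,y)$. Taylor's formula gives
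\begin{equation}\label{gap}
\Delta(t,y,v)\ge\frac{\kappa\beta(1+\beta)}2\,\frac{(v-v^*)^2}{(v+v^*)^{1-\beta}},\qquad v\ne v^* .
\end{equation}
Let $\theta$ be a stopping time up to which $(s,y(s))$ stays in a compact subset of $[0,T)\times I$, and suppose $\E\int_t^\theta v\,ds<\infty$. Then
\begin{equation}\label{ito}
\E\Bigl[\hat U(\theta,y(\theta))+\int_t^\theta f(s,y(s),v(s))\,ds\Bigr]=\hat U(t,y)+\E\int_t^\theta\Delta(s,y(s),v(s))\,ds .
\end{equation}
To prove this, convolve $\hat U$ in $y$ with an even mollifier and apply It\^o's formula. The derivatives of the convolution converge to $\hat U_t,\hat U_y,\hat U_{yy}$ at every point, and they are locally bounded by (C1). Dominated convergence and \eqref{HJB} give \eqref{ito}.

\step{Step 5. The closed loop equation.}
Let $y^1,y^2$ solve \eqref{loop} with the same initial condition and the same Wiener process. Fix $t_1<T$ and a compact interval $I_1\subset I$. Let $\theta$ be the first time at which either solution leaves the interior of $I_1$, capped at $t_1$. Write $v^i(s)=v^*(s,y^i(s))$.

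For small $\eps>0$, the processes $y^1\pm\eps$ are the positions generated by the control $v^1$ from $y\pm\eps$. Add the identities \eqref{ito} for these two processes and subtract twice the identity for $y^1$. The second differences of $\hat U$ and $f$ are $O(\eps^2)$, and $\Delta(s,y^1,v^1)=0$. Hence
\[
\E\int_t^\theta\bigl[\Delta(s,y^1+\eps,v^1)+\Delta(s,y^1-\eps,v^1)\bigr]ds\le C\eps^2 .
\]
Since $v^*$ is locally bounded, \eqref{gap} yields
\begin{equation}\label{shift}
\E\int_t^\theta V_\eps^2\,ds\le C\eps^2,\qquad V_\eps(s)=v^*(s,y^1(s)+\eps)-v^*(s,y^1(s)-\eps).
\end{equation}

Let $X=y^2-y^1$. Let $\varphi_\eps$ be the even function with $\varphi_\eps(0)=0$ and $\varphi_\eps''(x)=\frac2\eps(1-|x|/\eps)^+$, so that $\varphi_\eps(x)\to|x|$ as $\eps\to0$. Monotonicity of $v^*$ gives $\varphi_\eps'(X)(v^2-v^1)\ge0$. It also gives
\[
(\sqrt{v^2}-\sqrt{v^1})^2\le|v^2-v^1|\le V_\eps\qquad\text{when }|X|\le\eps,
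\]
and the left side vanishes when $X=0$. By It\^o's formula, the Cauchy--Schwarz inequality and \eqref{shift}, for every $t'\ge t$,
\[
\E\varphi_\eps(X(t'\wedge\theta))\le\frac{\bar q}\eps\,\E\int_t^\theta\mathbf 1_{\{0<|X|\le\eps\}}V_\eps\,ds
\le C\Bigl(\E\int_t^\theta\mathbf 1_{\{0<|X|\le\eps\}}ds\Bigr)^{1/2}.
\]
The last expression tends to zero with $\eps$. Hence $y^1=y^2$ up to $\theta$.

The coefficients of \eqref{loop} are continuous, so the equation stopped at the boundary of $I_1$ or at $t_1$ has a weak solution. Weak existence and pathwise uniqueness imply strong existence, also for path dependent coefficients such as the stopped ones (Revuz and Yor, 1999, Theorem IX.1.7). Letting $I_1\uparrow I$ and $t_1\uparrow T$, we obtain a unique strong solution up to the limit of the exit times.

\step{Step 6. Verification.}
For any control $v\ge0$, the process $\exp(2y(s)/\bar q)$ is a local supermartingale. Therefore
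\begin{equation}\label{tail}
\mathbb P\bigl(\sup\nolimits_sy(s)\ge y+x\bigr)\le e^{-2x/\bar q},\qquad x\ge0 .
\end{equation}
Let $\hat U$ be any regular solution with the properties in (i). Convexity and quadratic growth give $p\le C(1+y^+)$, so $v^*\le C(1+y^+)^{1/\beta}$. By \eqref{tail}, $\sup_sv^*(s,y^*(s))$ has moments of all orders. Hence the solution of Step 5 does not explode and extends continuously to $T$. Its control is admissible and has finite cost.

Now let $v\in\mathcal A_t$ have finite cost. The martingale part of the position is square integrable, and so is $y(T)$. By \eqref{state}, so is $\int_t^Tv\,ds$, and therefore $\E\sup_sy(s)^2<\infty$. Removing the localization in \eqref{ito}, we obtain
\begin{equation}\label{verif}
J(t,y;v)=\hat U(t,y)+\E\int_t^T\Delta(s,y(s),v(s))\,ds .
\end{equation}
Thus $\hat U=U$, and $v$ is optimal if and only if $v(s)=v^*(s,y(s))$ almost everywhere. Together with Step 5, this proves (i) and (iii).

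\step{Step 7. The boundary.}
Jensen's inequality, with $x=\E\int_t^Tv\,ds=y-\E y(T)$, gives
\begin{equation}\label{jensen}
U(t,y)\ge\min_{x\ge0}\Bigl\{\frac{\kappa x^{1+\beta}}{(T-t)^\beta}-\bar mx+\Lambda(y-x)^2\Bigr\}.
\end{equation}
So $U(t,\cdot)$ grows faster than linearly at $+\infty$. Since $U_{yy}$ is nonincreasing, it must be positive everywhere. Hence $p(t,\cdot)$ is strictly increasing and tends to $+\infty$ at $+\infty$. It tends to $-\infty$ at $-\infty$, because $U_y$ is concave and strictly increasing.

Set $b(t)=\inf\{y:p(t,y)>0\}$. If $t_l\to t$, then $p(t_l,\cdot)$ converges on a dense set to the strictly increasing function $p(t,\cdot)$, and so $b(t_l)\to b(t)$. Statement (ii) now follows from \eqref{feedback}.
\end{proof}

By uniqueness, the whole sequence of solutions of \eqref{grid} converges to $U$. The optimal rate has moments of all orders, so Proposition \ref{reduction} applies to it.

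We turn to complete liquidation. We write $U^\Lambda$ and $v^\Lambda$ for the value function and the feedback with a finite penalty, and $U$ for the value function with $\lambda=+\infty$.

\begin{proposition}\label{fuel}
Assume \eqref{noise}, $0<\beta\le1$, $\eta\ge0$ and $\lambda=+\infty$. Then $U$ is finite on $[0,T)\times[0,\infty)$, satisfies $U(t,0)=U(t,0+)=0$, and is a regular solution on $(0,\infty)$. As $\Lambda\to\infty$, we have $U^\Lambda\to U$ and $v^\Lambda\to v^*$ locally uniformly on $[0,T)\times(0,\infty)$.

Statements (ii) and (iii) of Proposition \ref{main} hold for $y>0$, with $b\ge0$ and with \eqref{loop} stopped at zero. In particular, $y^*(T)=0$ a.s.
\end{proposition}

\begin{proof}
We first exhibit a strategy of finite cost. Starting from $y>0$, use $v(s)=4\bar q/(T-s)$ until the first zero $\sigma$ of the position, and $v=0$ afterwards. The process
\[
\exp\Bigl(\frac{y(s)}{\bar q}+\frac1{2\bar q}\int_t^sv\Bigr)
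\]
is a positive local supermartingale. Hence $\mathbb P(\sigma>s)\le e^{y/\bar q}(T-s)^2/(T-t)^2$. It follows that $\sigma<T$ a.s.\ and that $\E\int_t^Tv^2ds\le16\bar q^2e^{y/\bar q}/(T-t)$. By \eqref{tail}, the inventory cost is finite too. So $U$ is locally bounded above on $[0,T)\times[0,\infty)$.

The functions $U^\Lambda$ increase to a limit $\hat U\le U$. By \eqref{jensen},
\begin{equation}\label{lower}
\hat U(t,y)\ge\frac{\kappa y^{1+\beta}}{(T-t)^\beta}-\bar my,\qquad y\ge0 .
\end{equation}
Since $\hat U(t,0)\le0$ and $\hat U(t,\cdot)$ is convex, we get $\hat U(t,0)=\hat U(t,0+)=0$.

On $[0,T)\times(0,\infty)$ the functions $U^\Lambda$, $\Lambda\ge1$, are locally uniformly bounded. By (C1) and \eqref{HJB}, so are their first derivatives, and the convergence is locally uniform. By the last paragraph of Step 3, the functions $U^\Lambda_t$ are locally Lipschitz in $y$, uniformly in $\Lambda$. Apply the argument of Step 3 to $U^{\Lambda_l}(t_l,\cdot)$, where $\Lambda_l\to\infty$ and $t_l\to t$. It shows that $U^\Lambda_t$ converges locally uniformly and that $\hat U$ is a regular solution on $(0,\infty)$. Its feedback $v^*$ is the locally uniform limit of $v^\Lambda$.

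Let $y^*$ be the solution given by Step 5. Let $\theta_l$ be its exit time from $(1/l,l)$, capped at $T-1/l$, and let $\theta=\lim\theta_l$. As a nonnegative local supermartingale, $y^*$ has a finite limit at $\theta$. This limit is zero on $\{\theta<T\}$. By \eqref{ito} and \eqref{lower},
\[
\hat U(t,y)\ge\E\Bigl[\int_t^{\theta_l}f\,ds+\frac{\kappa\,y^*(\theta_l)^{1+\beta}}{(T-\theta_l)^\beta}-\bar m\,y^*(\theta_l)\Bigr].
\]
Here $f\ge\frac\kappa2v^{1+\beta}-C$, and $\sup y^*$ is integrable by \eqref{tail}. Fatou's lemma now has three consequences. The control, extended by zero after $\theta$, is admissible. The limit of $y^*$ is zero on $\{\theta=T\}$ as well. The cost is at most $\hat U(t,y)$. Hence $\hat U=U$, and this control is optimal.

Let $v$ be any optimal control. Its position satisfies $y(T)=0$, so its cost is the same for every $\Lambda$. With $\Delta^\Lambda$ defined from $U^\Lambda$, formula \eqref{verif} gives
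\[
\E\int_t^T\Delta^\Lambda(s,y(s),v(s))\,ds=U(t,y)-U^\Lambda(t,y)\longrightarrow0 .
\]
By \eqref{gap} and Fatou's lemma, $v(s)=v^*(s,y(s))$ almost everywhere before the first zero $\sigma$ of the position. Afterwards $v=0$, because $\E\int_\sigma^Tv\,ds=\E[y(\sigma)-y(T)]=0$. Step 5 gives uniqueness.

Statement (ii) follows as in Step 7, using \eqref{lower} and $b(t)=\inf\{y>0:p(t,y)>0\}$.
\end{proof}

We now compare the solution with the closed form of Fatone and Mariani (2020). For the rest of this section $k(t)=T-t$, $\beta=1$ and $\eta=0$. Let $\tau=T-t$ and $\alpha=\kappa/\Lambda$, so that $\alpha=0$ means complete liquidation. Put $I=\R$ if $\alpha>0$ and $I=(0,\infty)$ if $\alpha=0$. Their feedback (3.14), and its limit (3.28), can be written as
\begin{equation}\label{affine}
\ell(t,y)=\frac{y-z(t)}{\tau+\alpha},\qquad
z(t)=\frac{\mu-B}{4\kappa}\,\tau(\tau+2\alpha)+\frac{\phi_0^2\alpha}2\ln\Bigl(1+\frac\tau\alpha\Bigr),
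\end{equation}
where the last term is zero if $\alpha=0$. The corresponding quadratic function is
\[
Q(t,y)=\frac{\kappa y^2}{\tau+\alpha}+\Bigl((\mu-B)\tau+\frac{\kappa\phi_0^2\tau-2\kappa z(t)}{\tau+\alpha}\Bigr)y-\bar\Gamma(t),\qquad
\bar\Gamma(t)=\int_t^T\frac{\kappa z(s)^2}{(T-s+\alpha)^2}\,ds .
\]

\begin{proposition}\label{sharp}
Let $k(t)=T-t$, $\beta=1$, $\eta=0$, $\lambda\in(\gamma/2,+\infty]$ and $t<T$. Then $v^*\le\ell^+$ on $I$, and $0\le U-Q\le\bar\Gamma$ for $y\ge0$. Consider the condition
\begin{equation}\label{threshold}
(B-\mu)(T-t+\alpha)^2\le\kappa\phi_0^2\alpha .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{threshold} holds, then $b(t)=z(t)$ and, for all $y\in I$,
\[
v^*(t,y)=\ell(t,y)^+,\qquad U(t,y)=Q(t,y)+\kappa\int_t^T\bigl(\ell(s,y)^-\bigr)^2ds .
\]
\item[(b)] If \eqref{threshold} fails, then $b(t)>z(t)$. For every $y\in I$ we have $U(t,y)>Q(t,y)$, and no admissible control started at $(t,y)$ follows the feedback $\ell$. Moreover $v^*(t,y)<\ell(t,y)$ whenever $y>z(t)$.
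\end{enumerate}
\end{proposition}

\begin{proof}
Differentiating \eqref{affine}, we find
\[
z'(t)=\frac{(B-\mu)(\tau+\alpha)^2-\kappa\phi_0^2\alpha}{2\kappa(\tau+\alpha)} .
\]
So \eqref{threshold} says that $z'(t)\le0$. If it holds at $t$, it holds at all later times. A direct computation gives $Q_y-\frac q2Q_{yy}-m=2\kappa\ell$ and $Q_t=\kappa\ell^2$. For $\alpha>0$, completing the square as in Fatone and Mariani (2020) then gives
\begin{equation}\label{square}
J(t,y;v)=Q(t,y)+\kappa\,\E\int_t^T\bigl(v(s)-\ell(s,y(s))\bigr)^2ds,\qquad v\in\mathcal A_t .
\end{equation}
The ratio $z/(\tau+\alpha)$ is bounded uniformly in $\alpha$, so $\ell$, $Q$ and $\bar\Gamma$ are continuous at $\alpha=0$. By Fatou's lemma, \eqref{square} holds for $\alpha=0$ with $\ge$ in place of equality.

Let $\Gamma=U-Q$, which is therefore nonnegative. For $\alpha>0$ and $y\ge0$, the feedback $y(s)/(T-s+\alpha)$ generates a nonnegative Cox--Ingersoll--Ross process with time dependent coefficients, and so it is admissible. By \eqref{square}, $\Gamma(t,y)\le\bar\Gamma(t)$. This bound extends to $\alpha=0$ by Proposition \ref{fuel}.

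The function $\Gamma_{yy}$ is nonincreasing in $y$. Since $\Gamma$ is bounded on $[0,\infty)$, its limit at $+\infty$ is zero. Thus $\Gamma(t,\cdot)$ is convex and nonincreasing on $I$, and
\begin{equation}\label{compare}
p=2\kappa\ell+\Gamma_y-\tfrac q2\Gamma_{yy}\le2\kappa\ell+\Gamma_y\le2\kappa\ell .
\end{equation}
In particular $v^*=p^+/(2\kappa)\le\ell^+$.

\step{Case (a).}
Let $\alpha>0$ and $y\ge z(t)$. Since $z'\le0$ on $[t,T]$, the square root equation
\[
dx=\Bigl(-z'(s)-\frac x{T-s+\alpha}\Bigr)ds+\sqrt{\frac{q(s)x}{T-s+\alpha}}\,dW,\qquad x(t)=y-z(t),
\]
has a nonnegative, square integrable strong solution. The position $x+z$ follows the feedback $\ell$, so $\Gamma(t,y)=0$. By \eqref{compare}, $v^*=\ell^+$ on all of $\R$.

If $\alpha=0$, then \eqref{threshold} means $\mu\ge B$. It then holds for every $\alpha>0$, and $v^*=\ell^+$ follows from Proposition \ref{fuel}. In both cases we integrate $\Gamma_t=\kappa((v^*)^2-\ell^2)$ and use $\Gamma(T-,y)=0$ to obtain the formula for $U$.

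\step{Case (b).}
Choose $t_1\in(t,T)$ with $z'>0$ on $[t,t_1]$. Suppose that an admissible control follows $\ell$. Then $X(s)=\ell(s,y(s))$ is nonnegative and satisfies
\[
dX=-\delta\,ds+\sqrt{\varsigma X}\,dW,\qquad \delta(s)=\frac{z'(s)}{T-s+\alpha},\qquad\varsigma(s)=\frac{q(s)}{(T-s+\alpha)^2}.
\]
Both $\delta$ and $\varsigma$ are continuous and positive on $[t,t_1]$. Let $\xi(s)=(\eps+\frac12\int_s^{t_1}\varsigma)^{-1}$. By It\^o's formula, $\exp(-\xi(s)X(s)-\int_t^s\xi\delta)$ is a bounded martingale. Hence
\[
\exp\bigl(-\xi(t)X(t)\bigr)\le\exp\Bigl(-\int_t^{t_1}\xi\delta\,ds\Bigr).
\]
As $\eps\to0$, the left side has a positive limit, while the integral on the right diverges. This is a contradiction. Since an optimal control exists, \eqref{square} now gives $\Gamma(t,y)>0$ for all $y\in I$.

Next we show that $\Gamma(t,y)\to0$ as $y\to\infty$. For large $y$ we have $0<\ell(s,y)\le2y/(T-s)$ for all $s<T$. By \eqref{compare},
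\[
0\le-\Gamma_t=\kappa\bigl(\ell^2-(v^*)^2\bigr)\le\ell\,\bigl(|\Gamma_y|+\tfrac q2\Gamma_{yy}\bigr).
\]
The monotonicity of $\Gamma_y$ and of $\Gamma_{yy}$ gives
\[
|\Gamma_y(s,y)|\le\frac2y\bigl(\Gamma(s,y/2)-\Gamma(s,y)\bigr),\qquad\Gamma_{yy}(s,y)\le\frac2y|\Gamma_y(s,y/2)| .
\]
Since $\Gamma(s,\cdot)$ has a finite limit at $+\infty$, it follows that $\Gamma_t(s,y)\to0$ as $y\to\infty$. The convergence is bounded, because $0\le\Gamma(s,y)\le\bar\Gamma(s)\le C(T-s)$. Therefore $\Gamma(t,y)=-\int_t^T\Gamma_t(s,y)\,ds\to0$.

A positive convex function that tends to zero at $+\infty$ has a negative derivative everywhere. By \eqref{compare}, $v^*(t,y)<\ell(t,y)$ for $y>z(t)$. If $\alpha>0$, then \eqref{compare} also gives $p(t,\cdot)<0$ near $z(t)$, so $b(t)>z(t)$. If $\alpha=0$, then $z(t)<0\le b(t)$.
\end{proof}

\begin{corollary}\label{cor}
Let $k(t)=T-t$, $\beta=1$, $\eta=0$, $\lambda=+\infty$, $t<T$ and $y>0$. If $\mu\ge B$, then
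\[
v^*(t,y)=\Bigl(\frac y{T-t}-\frac{\mu-B}{4\kappa}(T-t)\Bigr)^+ .
\]
If $\mu<B$, then
\[
\frac y{T-t}\le v^*(t,y)<\frac y{T-t}+\frac{B-\mu}{4\kappa}(T-t).
\]
\end{corollary}

\begin{proof}
Only the lower bound remains to be proved. Regard $U$ as a function of $(\tau,y)$. By Propositions \ref{main} and \ref{fuel}, it does not depend on the underlying probability space. Stretch both time and position by a factor $\vartheta>1$, keeping the selling rate and rescaling $W$. This maps a complete liquidation from $(\tau,y)$ to one from $(\vartheta\tau,\vartheta y)$. It multiplies $\int\kappa v^2$ by $\vartheta$ and multiplies the nonpositive term $\int mv$ by $\vartheta^2$. Hence $U(\vartheta\tau,\vartheta y)\le\vartheta U(\tau,y)$.

Differentiating at $\vartheta=1$ and using $U_\tau=-\kappa(v^*)^2$, we get $\kappa\tau(v^*)^2\ge yU_y-U$. The function $U-\kappa y^2/\tau$ is convex, because $\Gamma$ is, and it vanishes at $y=0$. Therefore $yU_y-U\ge\kappa y^2/\tau$.
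\end{proof}

The quantity $\mu-B$ is the price trend corrected for execution risk. Under complete liquidation, a positive corrected trend makes an investor with a small position wait until the falling boundary $z$ reaches it. With a negative corrected trend the investor never waits. The optimal rate then lies between the adaptive Volume Weighted Average Price (VWAP) rate $y/(T-t)$ and the affine rate.

\section{Case studies}

Our first example uses the data of Section 4 of Fatone and Mariani (2020): $T=1$ day, $\gamma=2.5\times10^{-7}$, $\kappa=2.5\times10^{-6}$, $\lambda=1000\kappa$ and $\mu=0$. We take $\rho\ge0$. Then $\alpha\simeq10^{-3}$ and $B\ge\gamma\phi_0^2/2$, so \eqref{threshold} requires
\[
(T-t+\alpha)^2\le2\kappa\alpha/\gamma\simeq0.02 .
\]
Whatever the value of $\phi_0$, case (b) of Proposition \ref{sharp} applies during at least the first $85\%$ of the day. The affine rule started at $t=0$ is thus inadmissible for every order size. The monetary effect is small for these data: with $\rho=0$ and $\phi_0^2=10^4$, the bound $\bar\Gamma(0)$ on $U-Q$ is below $0.14$ dollars. Here $Q$ is a very good approximation of the value, although no strategy attains it.

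The second example lies outside the original model. Let $k\equiv1$, so that the variance per scheduled share does not decay, and let $\mu=\eta=0$ and $\lambda=+\infty$. Every complete liquidation satisfies $\E\int_t^Tv\,ds=y$. Rescaling time therefore gives
\[
U(t,y)=\frac{\Psi(y)}{(T-t)^\beta}-By,
\]
where $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(y)\ge\kappa y^{1+\beta}$ by Jensen's inequality. By Proposition \ref{fuel},
\[
v^*(t,y)=\frac{(\Psi(y)/\kappa)^{1/(1+\beta)}}{T-t},\qquad
\Psi'-\frac{\phi_0^2}2\Psi''=(1+\beta)\kappa\Bigl(\frac\Psi\kappa\Bigr)^{\beta/(1+\beta)},\qquad y>0 .
\]
The differential equation shows that the positive function $\Psi'(y)e^{-2y/\phi_0^2}$ is nonincreasing. Together with convexity, this gives $0<\Psi'(0+)<\infty$. Consequently
\[
v^*(t,y)\sim\Bigl(\frac{\Psi'(0+)}\kappa\Bigr)^{1/(1+\beta)}\frac{y^{1/(1+\beta)}}{T-t}\qquad\text{as }y\downarrow0 .
\]
With linear impact, a small position is sold at a rate proportional to its square root. The ratio of the optimal rate to the adaptive VWAP rate tends to infinity as the position tends to zero, and no affine rule is optimal.

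\section{Conclusions}

Square root execution risk forces the selling rate to be nonnegative and turns liquidation into a free boundary problem. Under the assumptions of Section 3, this problem has a unique optimal strategy, both with a finite penalty and with complete liquidation. The strategy is generated by a continuous feedback that is monotone in the position. In the model of Fatone and Mariani (2020), the optimal feedback is the positive part of their formula exactly when \eqref{threshold} holds. When it fails, we characterize the feedback, bound it and obtain it as the limit of a difference scheme, but we do not have a closed form. The proof uses the convexity of $G'$, so it does not cover impact exponents larger than one.

\begin{thebibliography}{99}
\bibitem{A} Almgren, R., Optimal execution with nonlinear impact functions and trading-enhanced risk, \textit{Appl. Math. Finance}, 2003, 10(1), 1--18.
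\bibitem{AC} Almgren, R., Chriss, N., Optimal execution of portfolio transactions, \textit{J. Risk}, 2000, 3, 5--39.
\bibitem{AJK} Ankirchner, S., Jeanblanc, M., Kruse, T., BSDEs with singular terminal condition and a control problem with constraints, \textit{SIAM J. Control Optim.}, 2014, 52(2), 893--913.
\bibitem{BM} Bai, L., Miao, L., Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control, 2026, arXiv:2609.15581.
\bibitem{BCLW} Bulthuis, B., Concha, J., Leung, T., Ward, B., Optimal execution of limit and market orders with trade director, speed limiter, and fill uncertainty, \textit{Int. J. Financ. Eng.}, 2017, 4, 1--29.
\bibitem{CK} Carroll, C.D., Kimball, M.S., On the concavity of the consumption function, \textit{Econometrica}, 1996, 64(4), 981--992.
\bibitem{CDW17} Cheng, X., Di Giacinto, M., Wang, T.-H., Optimal execution with uncertain order fills in Almgren--Chriss framework, \textit{Quant. Finance}, 2017, 17(1), 55--69.
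\bibitem{CDW19} Cheng, X., Di Giacinto, M., Wang, T.-H., Optimal execution with dynamic risk adjustment, \textit{J. Oper. Res. Soc.}, 2019, 70(10), 1662--1677.
\bibitem{D} Dolinsky, Y., Some computations for optimal execution with monotone strategies, \textit{Systems Control Lett.}, 2025, 200, 106083.
\bibitem{FM} Fatone, L., Mariani, F., Optimal solution of the liquidation problem under execution risk, 2020, arXiv:2011.02979.
\bibitem{HT} Huesmann, M., Trevisan, D., A Benamou--Brenier formulation of martingale optimal transport, \textit{Bernoulli}, 2019, 25(4A), 2729--2757.
\bibitem{K} Kruzhkov, S.N., Nonlinear parabolic equations with two independent variables, \textit{Trudy Moskov. Mat. Obshch.}, 1967, 16, 329--346.
\bibitem{MF} Mariani, F., Fatone, L., Optimal solution of the liquidation problem under execution and price impact risks, \textit{Quant. Finance}, 2022, 22.
\bibitem{RY} Revuz, D., Yor, M., \textit{Continuous Martingales and Brownian Motion}, third edition, Springer, 1999.
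\bibitem{R} Rockafellar, R.T., \textit{Convex Analysis}, Princeton University Press, 1970.
\bibitem{S} Schied, A., A control problem with fuel constraint and Dawson--Watanabe superprocesses, \textit{Ann. Appl. Probab.}, 2013, 23(6), 2472--2499.
\bibitem{YW} Yamada, T., Watanabe, S., On the uniqueness of solutions of stochastic differential equations, \textit{J. Math. Kyoto Univ.}, 1971, 11(1), 155--167.
\end{thebibliography}
\end{document}
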